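# How Many People Can Selective Detection Track? The Capacity of a Pixel Budget, and Why Sampling Beats Maximizing

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective detection makes tracking affordable on very large images by running the person detector on only $k$ pixel boxes per frame. Its existing guarantees concern the coverage of one frame and do not say whether anyone stays tracked. We determine how many people can be tracked indefinitely on an image of unlimited size. With Gaussian motion noise of standard deviations $\sigma_x,\sigma_y$ and a noise-free detector, each person costs asymptotically $2\pi\sigma_x\sigma_y$ pixels per frame. For a detector that misses 10% of the time, we determine the cost to within 5%. We also prove that PartiMax, run on exact beliefs, tracks $N$ people with $O(N)$ boxes when it samples one candidate per box, and with $O(N\log(2Nr))$ boxes when it samples $r$. In contrast, the coverage maximization that PartiMax was designed to approximate collapses: for every sufficiently large budget, it eventually loses all but at most one of any group of people with distinct velocities.

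## 1 INTRODUCTION

A high resolution camera produces many more pixel boxes than a person detector can examine in real time. Satsangi et al. [2017] address this with *selective detection*. The tracker keeps a belief about each person and examines only $k$ boxes, chosen to cover as much belief mass as possible. Their algorithm, PartiMax, speeds up this choice. It samples $r$ candidates in proportion to their marginal coverage, keeps the best, and repeats. Their aim was a guarantee independent of the size of the problem.

However, a guarantee on coverage applies to a single frame. The belief about a person who has been missed spreads out, and the same budget then covers less of it. Whether such people are ever found again depends on how they compete with those who are easy to see. A designer therefore needs to know how many people a budget can sustain, and which selection rules sustain them.

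In this paper, we answer both questions for the motion model of Satsangi et al. We take the image to be the whole plane, so that no guarantee can depend on its size.

We start by finding the capacity of a budget. With a noise-free detector, the least area per frame that keeps $N$ people tracked is
$$(2\pi+o(1))\,\sigma_x\sigma_y\,N .$$
The lower bound holds for every policy. Motion increases the *entropy power* of each belief by at least a fixed amount per frame, and examining a unit of area removes at most a fixed amount in expectation. A new policy, *Sweep-and-Recover*, attains the bound under a hard limit on every frame.

We then show that PartiMax is within a constant factor of capacity for $r=1$, and within a logarithmic factor for every $r$. With such a budget it retains any prescribed fraction, below one, of the detection rate of brute force detection, over every horizon.

Finally, we show that exact and greedy coverage maximization sustain only a bounded number of people, however large the budget. They spend every box on the far tails of a person who is already well localized, because those tails are still denser than the belief about someone lost long ago. The sampling in PartiMax was introduced to save time, but it also prevents this collapse.

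## 2 RELATED WORK

Guarantees for greedy and stochastic greedy selection [Nemhauser et al., 1978; Mirzasoleiman et al., 2015] compare one selection with the best selection for the same belief. So does the bound of Satsangi et al. [2017], which in its corrected form needs $r$ to be of the order of the number of particles times the number of tilings. Our guarantees concern the closed loop and allow any $r\ge1$.

Search theory gives optimal plans for finding one stationary target [Koopman, 1957; Stone, 1975] or one moving target [Brown, 1980]. Our sweeps follow the classical plan for a stationary Gaussian target. Work on scheduling Kalman filters [Le Ny et al., 2011] treats many targets over long horizons, but there a sensor assigned to a target does not have to find it first.

The closest work on multi-target search is that of Newstadt et al. [2014]. They bound the gains of adaptive allocation using oracle policies, and find numerically that added exploration makes myopic allocation more robust. Banerjee and Schneider [2024] evaluate posterior sampling for search and tracking in simulation. McCulloch and Nahum [2026] study phase transitions for one diffusing target when every site is observed noisily. We know of no earlier result giving the asymptotic budget per person for selective detection.

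Our lower bound combines two known ideas: the bound of Massey [1994] on guessing effort in terms of entropy, and the use of entropy power in data-rate theorems [Nair and Evans, 2004]. Our upper bounds use quadratic drift arguments, as in queueing theory [Tassiulas and Ephremides, 1992].

## 3 BACKGROUND

### 3.1 BASIC SETUP

We rescale the axes so that $\sigma_x=\sigma_y=1$. Person $i\in\{1,\dots,N\}$ moves in $\mathbb R^2$ according to
$$X_{i,t}=X_{i,t-1}+v_i+\xi_{i,t},$$
where the $\xi_{i,t}$ are independent standard Gaussian vectors. The initial positions and the velocities $v_i$ are known.

The pixel boxes form $\ell$ *tilings*, each a translate of one rectangular grid. Every box has area $a$. An *atom* is a cell of the common refinement of the tilings. We fix $d\ge1$ such that every disc of squared radius $z\ge1$ meets at most $dz$ boxes and at most $dz$ atoms.

In frame $t$, a possibly randomized policy selects at most $k$ boxes, with union $A_t$. Each person in $A_t$ is detected independently with probability $p\in(0,1]$. A detection reveals identity and position, and there are no false alarms. Brute force detection thus sees each person in a fraction $p$ of the frames.

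The *age* $\alpha_{i,t}\ge1$ is the time since the last detection of $i$ before frame $t$, where time $0$ counts as a detection. Let $\hat X_{i,t}$ be the last detected position plus $\alpha_{i,t}v_i$, and let $Y_{i,t}=X_{i,t}-\hat X_{i,t}$. A policy *tracks* the people if
$$\sup_T\frac1T\sum_{t=1}^T\sum_{i=1}^N\mathbb E\,\alpha_{i,t}<\infty .$$
Let $k^*(N)$ be the least budget with which $N$ people can be tracked, for all initial positions and velocities.

### 3.2 BELIEFS

Let $\mathcal F_t$ be the history through frame $t$. The *belief* $\rho_{i,t}$ is the density of $X_{i,t}$ given $\mathcal F_{t-1}$. The likelihood factorizes, so the people are conditionally independent. We write $\rho(A)=\int_A\rho$ and drop indices when they are clear.

Person $i$ is detected with probability $q_i=p\rho_i(A)$. After a miss, the posterior is $\rho_i(1-p\mathbf 1_A)/(1-q_i)$. The next belief is the posterior convolved with the law of one step.

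With $u=\sum_i\rho_i$, the *coverage* of $A$ is $u(A)$. This is the particle coverage of Satsangi et al., with exact beliefs in place of particles.

### 3.3 MYOPIC MAXIMIZATION

For $\gamma\in(0,1]$, a rule is *$\gamma$-myopic* if it always selects $k$ distinct boxes whose union $A$ satisfies
$$u(B)\ge\gamma\,u(B'\setminus A)\qquad\text{for every selected box }B\text{ and every box }B'.\tag{1}$$
Exact coverage maximization is $1$-myopic, since otherwise exchanging $B$ for $B'$ would increase coverage. Greedy maximization is $1$-myopic, since it preferred $B$ to $B'$ and marginal gains only decrease.

### 3.4 PARTIMAX

On exact beliefs, PartiMax starts from $A=\emptyset$ and repeats the following $k$ times.

1. Draw $r$ independent candidates. For each, sample a person $i$ and a point $y\notin A$ with density proportional to $\rho_i(y)$. Then choose uniformly one of the $\ell$ boxes $B$ containing $y$.
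2. Add to $A$ a candidate box with the largest gain $u(B\setminus A)$, breaking ties uniformly.

### 3.5 ENTROPY POWER

The entropy power of a planar density is $\Phi(\rho)=e^{h(\rho)}$, where $h(\rho)=-\int\rho\log\rho$. A standard Gaussian has entropy power $2\pi e$.

**Theorem 1** [Stam, 1959; Cover and Thomas, 2006]. *If $X,X'$ are independent planar vectors with bounded densities and finite second moments, then $\Phi(X+X')\ge\Phi(X)+\Phi(X')$ and $\Phi(X)\le\pi e\,\mathbb E|X|^2$.*

## 4 TWO MEASURES OF UNCERTAINTY

In this section, we describe how one frame changes two measures of uncertainty. The first gives our lower bound, and the second gives our upper bounds. With $0\log0=0$, define
$$\beta=-\frac{(1-p)\log(1-p)}p,\qquad c_-=\frac{2\pi e^{\beta}}p,\qquad c_+=\frac{2\pi(2-p+\beta)}p .$$
When $p=1$, we have $c_-=c_+=2\pi$.

### 4.1 THE EFFECT OF SEARCH ON ENTROPY POWER

Let $\omega(y)=e^{\beta-1}y\,(2-\beta-\log y)_+$. Then $0\le\omega\le1$, and $\omega(y)\le C\sqrt y$ for an absolute constant $C$.

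**Lemma 1.** *For any person and any policy, $\Phi_t=\Phi(\rho_t)$ satisfies*
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_{t-1},A_t]\ge\Phi_t+2\pi e-pe^{1-\beta}\int_{A_t}\omega(\Phi_t\rho_t(x))\,dx .$$

*Proof.* Let $\rho'$ be the posterior after a miss, and put $D=p\int_A\rho\,(\log(\Phi\rho)+\beta)$. Substituting the formula for $\rho'$ gives
$$h(\rho')=h(\rho)+\frac D{1-q}+\log(1-q).$$
Using $e^z\ge1+z$ and $(1-q)\log(1-q)\ge-q$, we get
$$(1-q)\Phi(\rho')\ge\Phi\,(1-2q+D)=\Phi-p\int_A\Phi\rho\,\bigl(2-\beta-\log(\Phi\rho)\bigr).$$
After a detection, $\Phi_{t+1}=2\pi e$. After a miss, $\Phi_{t+1}\ge\Phi(\rho')+2\pi e$ by Theorem 1. Averaging the two cases proves the lemma. ∎

### 4.2 BELIEF SCALE

Repeated misses push a belief outwards, so age alone does not control its spread. We therefore give each person a *scale* $V$, initially $0$ and updated as follows:

- a step of motion adds $3$;
- a detection resets it to $0$;
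- a miss multiplies it by $(1-q)^{-1/4}$.

We write $V_i$ for the value just before the observation in a frame, and $V_i^+$ for the value just after. Let $\mathcal D_i(x)$ be the disc around $\hat X_i$ with squared radius $(4+x)V_i$.

**Lemma 2.** *(a) We have $\alpha_i\le V_i/3$, $\ \mathbb E[|Y_i|^2\mid\mathcal F_{t-1}]\le4V_i$, and $\rho_i(\mathcal D_i(x))\ge1-e^{-x}$ for $x\ge0$.*

*(b) For weights $w_i\ge0$ known before the frame, let $S=\sum w_iV_i$, $\ S^+=\sum w_iV_i^+$ and $Q=\sum w_iq_iV_i$. Then*
$$\mathbb E[(S^+)^2\mid\mathcal F_{t-1},A_t]\le S^2-SQ/4 .$$

*Proof.* The bound on the age is immediate. The rest of (a) follows by the inequalities of Jensen and Markov from the invariant $\mathbb E\exp(|Y|^2/V)\le e^4$, where the expectation is conditional on the history. We verify the invariant by induction.

For a step of motion, Gaussian integration and Jensen's inequality give
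$$\mathbb E\exp\frac{|Y+\xi|^2}{V+3}=\frac{V+3}{V+1}\,\mathbb E\exp\frac{|Y|^2}{V+1}\le\exp\frac{2+4V}{V+1}\le e^4 .$$
This includes the case $V=0$, $Y=0$. Conditioning on a miss raises the bound to $e^{4+z}$, where $z=-\log(1-q)$. The new scale is $Ve^{z/4}\ge V(4+z)/4$, so Jensen's inequality restores the bound $e^4$.

For (b), the conditional $L^2$ norm of $V_i^+$ is $V_i(1-q_i)^{1/4}\le V_i(1-q_i/4)$. By Minkowski's inequality, that of $S^+$ is at most $S-Q/4$. Square this and use $Q\le S$. ∎

**Lemma 3.** *Give weight $1$ to a fixed set of $n$ people and weight $0$ to the rest. Suppose that in frame $t$, $\mathbb E[Q\mid\mathcal F_{t-1}]\ge40n$ whenever $S_t\ge Kn$. Then*
$$\mathbb E[S_{t+1}^2\mid\mathcal F_{t-1}]\le S_t^2-nS_t+10Kn^2 .$$
*If the hypothesis holds in every frame, then $\frac1T\sum_{t\le T}\mathbb ES_t\le(10K+9)n$ for all $T$.*

*Proof.* We have $S_{t+1}=S_t^++3n$ and $S_t\ge3n$. By Lemma 2(b), the left side is therefore at most $S_t^2-S_t\,\mathbb E[Q\mid\mathcal F_{t-1}]/4+9nS_t$. The first claim follows by considering $S_t\ge Kn$ and $S_t<Kn$ separately. Summing it over $t$, with $S_1=3n$, gives the second. ∎

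Thus, for long-run tracking it is enough to make $Q$ large. This quantity weights each person's coverage by that person's scale, whereas ordinary coverage weights everyone equally.

## 5 SWEEP-AND-RECOVER

In this section, we describe a policy that uses area close to $c_+N$. It leaves each person alone for a while, then sweeps outwards from the predicted position so quickly that the person barely moves during the sweep. A small reserve handles those who slip through.

The policy uses only the first tiling. Every box is selected on behalf of one person, and a detection is discarded unless it falls in one of that person's boxes. This can only overstate ages. For this policy, histories, beliefs and scales refer to the retained observations, for which Lemma 2 holds unchanged.

There are four parameters: a tolerance $\eta\in(0,1)$, a ring width $\Delta$, a cutoff $H$ and a number of groups $G$. They are chosen in this order, independently of $N$.

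**Looks.** Let $L=-\log(1-p)$. A *look* is a pair $(j,b)$ of nonnegative integers whose *level* $j\Delta+bL$ is at most $H$. It stands for inspection number $b+1$ of ring $j$. If $p=1$, we allow only $b=0$ and read $bL$ as $0$. Number the looks $\nu=1,\dots,m$ by increasing level.

To set the schedule, take independent variables $s\sim\mathrm{Exp}(1)$ and $M$, with $\Pr(M=b)=p(1-p)^b$. A *reference person* stands still in ring $\lfloor s/\Delta\rfloor$ and is overlooked $M$ times before being found. Define
$$c_\nu=2\pi\Delta\Pr(\text{the reference person is not found before look }\nu).$$

**Rounds.** A round performs the looks in order and gives $f_\nu=\lceil mc_\nu/\eta\rceil$ consecutive frames to look $\nu$. Its length is $J=\sum_\nu f_\nu$. The people are split into $G$ groups of size at most $g=\lceil N/G\rceil$. The groups take rounds in turn, with period $P=GJ$. Ring $j$ of a person is
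$$\{y:\ j\Delta\le|y-\hat X|^2/(2P)<(j+1)\Delta\},$$
which has area $2\pi\Delta P$.

**Sweep.** Initially nobody is *lost*. The members of the current group who are not lost at the start of the round are *swept*. For each look, they are assigned evenly, in advance, to its $f_\nu$ frames. In the assigned frame, a person not yet found requests all boxes within distance $P^{1/4}$ of the relevant ring.

If the total area requested in a frame exceeds
$$(1+\eta)(c_++2\eta)N+\eta N,\tag{2}$$
all sweeps of that round are abandoned. Swept people who have not been found are declared lost at the end of the round.

**Recover.** Every frame has $R=\lceil\eta N\rceil$ further boxes. Go through the lost people in increasing order of index. Give person $i$ a number $n_i$ of boxes, equal to the smaller of $\lceil V_i\rceil$ and the number remaining. Draw these independently and uniformly from the boxes that meet $\mathcal D_i(1)$. A person who is detected ceases to be lost.

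## 6 ANALYSIS

### 6.1 CAPACITY

We start with the lower bound. It holds even for policies that abandon some people or keep changing whom they follow.

**Theorem 2.** *For every policy with budget $k$, every $N$ and every age threshold $z$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\#\{i:\alpha_{i,t}\le z\}\le\frac{ka}{c_-}.$$

*Proof.* We apply Lemma 1 with a weight that slowly discounts old ages. Fix $\Lambda\ge2$ and let $\chi(s)=(1-\log s/\log\Lambda)_+$.

On the event $\alpha_{i,t}\le\Lambda$,
$$\frac{|Y_{i,t}|^2}{\alpha_{i,t}}\le\zeta:=\max_{1\le s\le\min(\Lambda,t)}\frac{|\xi_{i,t-s+1}+\dots+\xi_{i,t}|^2}s .$$
Doob's $L^4$ inequality on each dyadic range of $s$ gives $\mathbb E\zeta^2\le C\log\Lambda$. By the second part of Theorem 1 and conditional Jensen,
$$\mathbb E\bigl[(\Phi_{i,t}/\alpha_{i,t})^2;\ \alpha_{i,t}\le\Lambda\bigr]\le C\log\Lambda.\tag{3}$$

Put $\Psi_{i,t}=\chi(\alpha_{i,t})\Phi_{i,t}$ and $\omega_i=\chi(\alpha_{i,t}+1)\,\omega(\Phi_{i,t}\rho_{i,t})$. We have $\chi(\alpha_{i,t+1})\ge\chi(\alpha_{i,t}+1)$, and
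$$\chi(s)-\chi(s+1)\le\frac{\mathbf 1\{s\le\Lambda\}}{s\log\Lambda}.$$
Lemma 1 and (3) therefore give
$$\mathbb E\Psi_{i,t+1}-\mathbb E\Psi_{i,t}\ge2\pi e\,\mathbb E\chi(\alpha_{i,t}+1)-pe^{1-\beta}\,\mathbb E\int_{A_t}\omega_i-\frac C{\sqrt{\log\Lambda}}.\tag{4}$$

One box may serve several people, and we next show that this gains nothing in the long run. Numbers $\omega_i\in[0,1]$ satisfy
$$\sum_i\omega_i\le1+\sum_{i<j}\omega_i\omega_j,$$
because both sides are affine in each variable and the inequality holds on $\{0,1\}^N$. By conditional independence, $\mathbb E\int\rho_{i,t}\rho_{j,t}$ is the value at $0$ of the continuous density of $X_{i,t}-X_{j,t}$. It is thus at most $1/(4\pi t)$. Using $\omega(y)\le C\sqrt y$, Cauchy–Schwarz twice, and (3),
$$\mathbb E\int_{A_t}\omega_i\omega_j\le C\sqrt{ka}\;\mathbb E[\Phi_i\Phi_j;\ \alpha_i,\alpha_j\le\Lambda]^{1/2}\Bigl(\mathbb E\int\rho_i\rho_j\Bigr)^{1/2}\le C_\Lambda\sqrt{ka/t}.$$
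Hence $\sum_i\mathbb E\int_{A_t}\omega_i\le ka+o(1)$ as $t\to\infty$.

By (3), $\mathbb E\Psi_{i,t}$ is bounded in $t$. Sum (4) over $i$ and average over $t$. If $\bar n$ denotes the limit superior in the statement, we obtain
$$2\pi e\,\chi(z+1)\,\bar n\le pe^{1-\beta}ka+CN/\sqrt{\log\Lambda}.$$
Letting $\Lambda\to\infty$ completes the proof. ∎

Next, we show that the sweeps of Section 5 fit within their budget and rarely fail.

**Lemma 4.** *Fix $\eta$ and a sufficiently small $\Delta$. For every $H$, we have $J\le(m/\eta)(c_++2\eta)$. If $G$ and then $N$ are sufficiently large, each swept person is declared lost with probability at most $6e^{-H/2}$, conditionally on any history at the start of the round.*

*Proof.* Every look spent on the reference person has level at most $s+ML$. Counting these looks for each $b$ gives
$$\sum_\nu c_\nu\le2\pi\,\mathbb E\sum_b\Bigl[(s+(M-b)L)_++\Delta\mathbf 1\{bL\le s+ML\}\Bigr].$$
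The indicator terms contribute $O(\Delta)$. For $p=1$, the remaining expectation is $\mathbb Es=1$. For $p<1$, splitting into $b\le M$ and $b>M$ shows that it equals
$$\mathbb E(M+1)+L\,\mathbb E\frac{M(M+1)}2+\sum_{j\ge1}(1-p)^j=\frac1p+\frac\beta p+\frac{1-p}p .$$
In both cases it is $c_+/2\pi$. So $\sum c_\nu\le c_++\eta$ for small $\Delta$, which gives the bound on $J$. Also, $\mathbb Ee^{(s+ML)/2}\le4$, so the reference person is never found with probability at most $4e^{-H/2}$.

Now consider a real round, ignoring abandonment for the moment. Each swept person was detected at most $P$ frames before its start and has had no retained observation since. Their errors $Y$ are therefore independent centred Gaussians, and each $|Y|^2/(2P)$ is stochastically dominated by $s$.

As $G\to\infty$ with $J$ fixed, the probability that a given error moves by $P^{1/4}$ during the round tends to $0$. If it does not, the person lies in the requested boxes at every look at their initial ring. Under the natural coupling, the person is then found no later than the reference person.

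A request has area $(2\pi\Delta+o(1))P$, and every $c_\nu$ is positive. So for large $G$, each person's expected request at look $\nu$ is at most $(1+\eta)c_\nu P$, and each sweep fails with probability at most $5e^{-H/2}$.

The total request in a frame is a sum of at most $\lceil g/f_\nu\rceil$ independent terms, each bounded independently of $N$. Its mean is at most
$$(1+\eta)c_\nu P\,(g/f_\nu+1)\le(1+\eta)(c_++2\eta)N+O(1).$$
By Chebyshev's inequality and a union bound over the $J$ frames, the probability of exceeding (2) tends to $0$ as $N\to\infty$. ∎

**Theorem 3.** *The limit below exists, and*
$$c_-\le\lim_{N\to\infty}\frac{a\,k^*(N)}N\le c_+ .$$
*In particular, it equals $2\pi$ when $p=1$.*

*Proof.* If a policy tracks $N$ people, Markov's inequality shows that the left side in Theorem 2 tends to $N$ as $z\to\infty$. Thus $ak^*(N)\ge c_-N$.

Sweep-and-Recover uses $(c_++O(\eta))N/a$ boxes per frame for large $N$. We show that it tracks.

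*Progress of recovery.* The disc $\mathcal D_i(1)$ has mass above $0.6$ and meets at most $5dV_i$ boxes. Since $n_i\le2V_i$, each of its points is covered with probability at least $n_i/(10dV_i)$. Conditionally on the past, we thus have
$$\mathbb E[q_iV_i]\ge cn_i,\qquad c=\frac p{20d}.$$
A lost person has gone undetected for a whole round, so $V_i\ge3J\ge48/c$ when $H$ is large.

Give a lost person $i$ the weight $w_i=(1+96/(cR))^{-i}$, and give everyone else weight $0$. The positive weights are at least $w_0=e^{-96/(c\eta)}$. Let $W=\sum w_i$, and let $S^-=S-3W$ be the weighted sum of scales before the step of motion.

Suppose the reserve runs out at person $j$. Then $\sum w_in_i$ is at least $\sum_{i<j}w_iV_i$, and also at least $Rw_j$. Moreover, $\sum_{i\ge j}w_i\le w_j(1+cR/96)$. For large $N$, it follows that
$$\frac{\mathbb EQ}4-6W\ge\sum_{i<j}w_i\Bigl(\frac{cV_i}8-6\Bigr)+w_j\Bigl(\frac{cR}{16}-6\Bigr)\ge c_1N,$$
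where $c_1=w_0c\eta/32$ does not depend on $H$ or $G$. Since $S^2\le(S^-)^2+6WS$, Lemma 2(b) gives
$$\mathbb E(S^+)^2\le(S^-)^2-c_1NS+2N^2.\tag{5}$$
If the reserve does not run out, then $S\le R\le N$, and (5) holds as well.

*Newly lost people.* At the end of a round, they add some amount $I$ to the weighted sum. Condition on the start of the round. By Lemma 2(b), the final scale of a swept person has $L^2$ norm at most $3(P+J)\le6P$. Lemma 4 and Cauchy–Schwarz give, for $N\ge G$,
$$\mathbb EI\le6gP\sqrt{6e^{-H/2}}\le30NJe^{-H/4},\qquad\mathbb EI^2\le(6gP)^2=O(N^2).$$
For fixed $\eta$ and $\Delta$, we have $J=O(H^2)$. We can therefore choose $H$ so that $\mathbb EI\le c_1N/4$.

Given the start of the round, $I$ is independent of the recovery process during that round, because the two concern different people. Adding $I$ thus raises the expected square of the weighted sum by at most $(c_1N/2)\,\mathbb ES+O(N^2)$, where $S$ is taken in the last frame of the round.

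Combining this with (5), a round changes the expected square by at most
$$-\frac{c_1N}2\sum_{t\text{ in the round}}\mathbb ES_t+O(N^2).$$
Summing over rounds shows that the time average of $\mathbb ES_t$ is $O(N)$. The ages of the lost people sum to at most $S_t/(3w_0)$, and every other age is at most $P+J$. So the policy tracks, and letting $\eta\to0$ gives the upper bound.

Finally, policies for disjoint sets of people can be run side by side. Hence $k^*$ is subadditive, and the limit exists by Fekete's lemma. ∎

In the original units, each person costs $2\pi\sigma_x\sigma_y$ pixels per frame when $p=1$, whatever the shape of the boxes or the number of tilings. For $p=0.9$, the cost is between $1.435$ and $1.507$ times this amount.

### 6.2 PARTIMAX TRACKS EVERYONE

We now show that PartiMax makes $Q$ large, although it never computes a scale. Fix a frame and condition on its past. Let $S=\sum V_i$, and let $Z=\sum V_i\rho_i(A)$ for the final selection $A$. For $\delta\in(0,\frac12]$, call person $i$ *done* once $\rho_i(A)\ge1-\delta$.

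**Lemma 5.** *Let $\mu$ be the probability that someone is not done after all $k$ iterations. Then*
$$k\mu\le C_\delta\log(2Nr)\,\mathbb EZ,$$
*where $C_\delta$ depends only on $\delta$ and $d$.*

*Proof.* Put
$$x=\log\frac{8Nr}\delta,\qquad x_0=\log\frac{16}\delta,\qquad\varepsilon=\frac\delta{32d(4+x_0)}.$$
Call $\mathcal D_i(x)$ the *core* of person $i$. The *score* of a box $B$ is $\sum V_i\rho_i(B\setminus A)$, for the current $A$. An iteration is *wasted* if the winning box has score below $\varepsilon$ and meets no core of a person already done.

Consider an iteration in which someone is not yet done. We claim that it is wasted with probability at most $\frac12$. Call a candidate sampled from person $i$ *weak* if its gain is at most $2\varepsilon/V_i$.

First, the point of such a candidate lies in an uncovered atom of $\rho_i$-mass at most $2\varepsilon/V_i$. These atoms have total $\rho_i$-mass at most
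$$e^{-x_0}+d(4+x_0)V_i\cdot2\varepsilon/V_i=\delta/8 .$$
If $i$ is not done, a candidate from $i$ is therefore weak with probability at most $\frac18$. A candidate's chance of winning is a nondecreasing function of its gain, and the weak candidates from $i$ are those with the smallest gains. So, with probability at most $\frac18$, the winner is weak and comes from someone not done.

Second, the total uncovered mass exceeds $\delta$. The probability that some candidate's point lies outside its own person's core is thus at most $rNe^{-x}/\delta=\frac18$. A wasted winner sampled from a person who is done must have such a point. Together, the two bounds show that the winner is both wasted and weak with probability at most $\frac14$.

Third, given the winning box $B$, it was sampled from person $i$ with probability $\rho_i(B\setminus A)/u(B\setminus A)$. If its score is below $\varepsilon$, the mean of $V_i$ under this distribution is below $\varepsilon/u(B\setminus A)$. By Markov's inequality, a wasted winner is weak with probability at least $\frac12$. This proves the claim.

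The expected number of iterations that are not wasted is therefore at least $k\mu/2$. The winning scores sum to $Z$, so at most $Z/\varepsilon$ of them reach $\varepsilon$. The winning boxes are distinct, and the number of boxes that meet the core of a person who is eventually done is at most
$$d(4+x)\sum_{i\text{ done}}V_i\le2d(4+x)Z .$$
Hence $k\mu/2\le(1/\varepsilon+2d(4+x))\,\mathbb EZ$. ∎

**Theorem 4.** *For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, $p$ and $d$, with the following property. Suppose that $r=1$ and $k\ge CN$, or that $r\ge1$ and $k\ge CN\log(2Nr)$. Then, for every horizon $T$, PartiMax satisfies*
$$\frac1{NT}\sum_{i,\,t\le T}\mathbb E\bigl[\alpha_{i,t}+|Y_{i,t}|^2\bigr]\le C,\qquad\frac1{NT}\sum_{i,\,t\le T}\Pr(i\text{ is detected in frame }t)\ge(1-\delta)p .$$

*Proof.* By Lemma 2(a), the first claim follows from a bound on the average scale.

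*General $r$.* Apply Lemma 5 with parameter $\frac12$. If $\mu\le\frac12$, then $\mathbb EZ\ge S/4$. Otherwise, $\mathbb EZ\ge k/(2C_{1/2}\log(2Nr))$. Since $Q=pZ$, Lemma 3 applies with $n=N$ and $K=160/p$ when $C$ is large. The time average of $\mathbb ES_t$ is then at most $(10K+9)N$.

Now apply Lemma 5 with parameter $\delta/2$, and use $Z\le S$. For large $C$, the time average of $\mathbb E\mu$ is at most $\delta/2$. The average detection probability is thus at least $(1-\delta/2)^2p\ge(1-\delta)p$.

*The case $r=1$.* Let $\lambda=k/N$. We can generate the sampled points by reading an independent sequence with density $u/N$ and skipping the points already covered. At least the first $k$ points of this sequence end up covered, together with their atoms. An atom $\Gamma$ therefore remains uncovered with probability at most $e^{-\lambda\rho_i(\Gamma)}$, for every $i$.

The disc $\mathcal D_i(1)$ has mass above $0.6$ and meets at most $5dV_i$ atoms. So atoms with $\rho_i(\Gamma)\ge1/(50dV_i)$ carry at least half of $\rho_i$, and
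$$\mathbb E[q_iV_i]\ge\frac p4\min\Bigl(V_i,\frac\lambda{50d}\Bigr).$$
For $\lambda\ge8000d/p$, Lemma 3 applies to each person separately with $K=160/p$. It bounds the time average of $\mathbb EV_{i,t}$ by $10K+9$.

Finally, splitting the atoms according to whether they meet $\mathcal D_i(\log\lambda)$ gives
$$\mathbb E[1-\rho_i(A)]\le\sum_\Gamma\rho_i(\Gamma)e^{-\lambda\rho_i(\Gamma)}\le\frac{1+d(4+\log\lambda)V_i}\lambda .$$
For large $\lambda$, the expected time average of the right side is at most $\delta$. ∎

By Theorem 2, the budget for $r=1$ is optimal up to a constant factor among all policies, including those that plan over the whole horizon.

### 6.3 MAXIMIZING COVERAGE LOSES ALL BUT ONE

Lastly, we turn to the rules that PartiMax was meant to approximate. Conditioning on a rule's internal randomness, we may assume that it is deterministic. We use the fact that a centred disc has the largest isotropic Gaussian mass among sets of a given area.

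**Lemma 6.** *Given $\mathcal F_t$, the probability that nobody is detected in the next $n$ frames is at least $(en)^{-C}$, where $C$ depends only on $ka$ and $N$.*

*Proof.* The regions selected along the history with no detections are determined by $\mathcal F_t$. Interpolate the walks by Brownian motions with drift, and condition on the positions at half-integer times. The positions $X_{i,t+s}$ become independent Gaussians with variance $\frac14$ per coordinate.

Their conditional detection probabilities in those regions satisfy $\tilde q_{i,s}\le1-e^{-2ka/\pi}$. So $\log(1-\tilde q_{i,s})\ge-C'\tilde q_{i,s}$, with $C'$ depending only on $ka$. Also, $\mathbb E[\tilde q_{i,s}\mid\mathcal F_t]\le ka/(2\pi s)$. Applying Jensen's inequality to $\prod_{i,s}(1-\tilde q_{i,s})$ gives the bound. ∎

**Theorem 5.** *Suppose the velocities are pairwise distinct, and let $k_0=50d\ell(1+40/p)/\gamma$. For every $N$, every $k\ge k_0$ and every $\gamma$-myopic rule, almost surely at most one person is detected infinitely often.*

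*Proof.* Constants in this proof may depend on $k$, $N$, $\gamma$ and the model.

The *zone* of person $i$ at time $t$ is the disc of radius $t^{2/3}$ around $X_{i,0}+tv_i$. For large $t$, no box meets two zones. Call frame $t$ *bad* if some belief has mass above $t^{-3}$ outside its zone. By Markov's inequality, this has probability at most $Nt^3e^{-t^{1/3}/2}$. Hence the event $\mathcal B_t$ that some frame after $t$ is bad has probability tending to $0$.

Let $\mathcal E$ be the event in the statement. We will find $c>0$ such that
$$\Pr(\mathcal E\cup\mathcal B_t\mid\mathcal F_t)\ge c\qquad\text{for all large }t.\tag{6}$$
This suffices, because $\Pr(\mathcal E\mid\mathcal F_t)\to\mathbf 1_{\mathcal E}$ almost surely.

Let $\|\rho\|$ be the largest mass that $\rho$ gives to a translate of a box. A miss multiplies a density by at most $1/(1-q)$ pointwise. So if a density $\rho$ becomes $\rho'$ through $s\ge1$ steps of motion and some misses, then
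$$\|\rho'\|\le\min\Bigl(\|\rho\|,\frac a{2\pi s}\Bigr)\prod_{\text{misses}}\frac1{1-q}.\tag{7}$$
Let $\delta$ be small, with $1/\delta$ an integer, and let $t\ge1/\delta$ be large.

*Step 1: everyone becomes diffuse.* Along the history with no detections, Lemma 6 shows that the values $p\,u(A)$ over the next $n$ frames sum to at most $C\log(en)$. For a suitable $n=n(\delta)$, some frame $t_1\in(t,t+n]$ on this history therefore has $u(A)\le\delta$. It is reached with probability at least $(en)^{-C}$.

In that frame, (1) shows that every box has coverage at most $2\delta/\gamma$. Four boxes cover any translate of a box, so $\|\rho_i\|\le8\delta/\gamma$ for all $i$.

*Step 2: one person is found.* Continue along the same history, and write $\theta=\sum_iq_i$. Call a frame from $t_1$ onwards *early* if the preceding values of $\theta$ since $t_1$ sum to at most $\frac12$. In an early frame, (7) gives $\|\rho_i\|\le16\delta/\gamma$, and hence $\theta\le\frac12$ for small $\delta$. The probability of exactly one detection is then at least $\theta(1-\theta)$, which is at least half the probability of any detection.

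If some frame is not early, the first detection falls in an early frame with probability at least $1-e^{-1/2}>\frac13$. So in all cases, with probability at least $\frac16$, one of the following occurs:

- nobody is ever detected again, and $\mathcal E$ holds;
- the first detection is of a single person $f$, in an early frame $t_2$.

In the second case, every other posterior has $\|\cdot\|\le32\delta/\gamma$. We continue from this case.

*Step 3: that person takes the whole budget.* Put $b_s=\max(s,1/\delta)$, and let $c_2\le1$ be a small constant, independent of $\delta$. Let $\tau$ be the first $s\ge1$ such that

1. frame $t_2+s$ is bad, or
2. $V_{f,t_2+s}>c_2b_s$, or
3. someone other than $f$ was detected in frame $t_2+s-1$.

We claim that for $s<\tau$, no box selected in frame $t_2+s$ meets the zone of any $j\ne f$. Suppose this holds for all smaller $s$. In each of those frames $t'$ we had $q_j\le(t')^{-3}$, so (7) gives $\|\rho_j\|=O(1/b_s)$. A box that meets the zone of $j$ meets no other zone. Its coverage is therefore at most $C_1/b_s$, with $C_1$ independent of $\delta$ and $c_2$.

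On the other hand, $\rho_f$ is a mixture of translated standard Gaussians. Any selection leaves at least $\varepsilon_0=e^{-ka/2\pi}$ of it uncovered. At least $\varepsilon_0/2$ of this mass lies in $\mathcal D_f(\log(2/\varepsilon_0))$, so some box has uncovered mass at least $c_3/V_f$, for a constant $c_3>0$. By (1), every selected box has coverage at least $\gamma c_3/(c_2b_s)$. Choosing $c_2<\gamma c_3/C_1$ proves the claim.

By the claim, the probability of stopping through condition 3 is at most $N\sum_{t'>t}(t')^{-3}\le\frac14$.

*Step 4: that person stays localized.* Let $s<\tau$, and suppose that $\rho_f(A)\le\frac12$. Then $\mathcal D_f(1)$ has uncovered mass at least $0.1$, so some box has uncovered mass at least $1/(50dV_f)$. Each point lies in at most $\ell$ selected boxes, so (1) gives
$$u(A)\ge\frac{\gamma k}{50d\ell V_f}.$$
The other people contribute at most $N(t_2+s)^{-3}$ to $u(A)$. For large $t$ this is at most $1/V_f$, because $V_f\le b_s\le t_2+s$. Whether or not $\rho_f(A)\le\frac12$, we conclude from $k\ge k_0$ that
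$$q_fV_f\ge\min(pV_f/2,\ 40).$$

Until $\tau$, Lemma 3 thus applies to $f$ alone with $K=80/p$. It gives
$$\mathbb EV_{f,\,t_2+\min(\tau,n)}^2\le9+10Kn\qquad\text{for all }n\ge1 .$$
Apply Markov's inequality at the times $n_j=2^j/\delta$. The probability of stopping through condition 2 is at most
$$\sum_{j\ge0}\frac{9+10Kn_j}{(c_2n_j/2)^2}=O(\delta),$$
which is at most $\frac14$ for small $\delta$.

With probability at least $\frac12$, then, either $\tau=\infty$ and $\mathcal E$ holds, or a bad frame occurs. Together with Steps 1 and 2, this proves (6). ∎

The threshold $k_0$ does not depend on $N$, and Theorem 2 covers the budgets below it. Hence, once $N>\max(1,k_0a/c_-)$, no budget at all allows a $\gamma$-myopic rule to track $N$ people with distinct velocities. On the same instances, PartiMax with $r=1$ succeeds with $O(N)$ boxes.

## 7 CONCLUSIONS & FUTURE WORK

We determined the capacity of selective detection with a noise-free detector: each person costs asymptotically $2\pi\sigma_x\sigma_y$ pixels per frame. PartiMax comes within a constant or logarithmic factor of this limit, whereas exact and greedy coverage maximization sustain only a bounded number of people. The per-frame approximation ratio is therefore an unreliable guide to long-run tracking.

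Several questions remain. For $p<1$, we have not closed the gap between $c_-$ and $c_+$. We do not know whether the logarithm in Theorem 4 is necessary for $r\ge2$. Theorem 5 is asymptotic and uses the unbounded support of Gaussian steps, so with a large budget the collapse may take very long. Our model also assumes known velocities, exact beliefs, and detections that reveal identity and position without false alarms. Extending the analysis to finite particle sets and uncertain data association is the natural next step.

## References

A. Banerjee and J. Schneider. Decentralized multi-agent active search and tracking when targets outnumber agents. arXiv:2401.03154, 2024.

S. S. Brown. Optimal search for a moving target in discrete time and space. *Operations Research*, 28(6), 1980.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

B. O. Koopman. The theory of search III: The optimum distribution of searching effort. *Operations Research*, 5(5), 1957.

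J. Le Ny, E. Feron, and M. A. Dahleh. Scheduling continuous-time Kalman filters. *IEEE Transactions on Automatic Control*, 56(6), 2011.

J. L. Massey. Guessing and entropy. In *IEEE International Symposium on Information Theory*, 1994.

E. McCulloch and A. Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. In *AAAI*, 2015.

G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43(2), 2004.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

G. E. Newstadt, D. L. Wei, and A. O. Hero III. Resource-constrained adaptive search and tracking for sparse dynamic targets. arXiv:1404.2201, 2014.

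Y. Satsangi, S. Whiteson, F. A. Oliehoek, and H. Bouma. Real-time resource allocation for tracking systems. In *UAI*, 2017. Corrected version: arXiv:2010.03024, 2020.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2(2), 1959.

L. D. Stone. *Theory of Optimal Search*. Academic Press, 1975.

L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37(12), 1992.
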